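# Near-Optimality of the Model-Based Extended State Observer under Bounded Noise and the Logarithmic Cost of Invariant Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general model-based extended state observer (GMB-ESO) is compared with all estimators of the total disturbance, including nonlinear and time-varying ones, that use the same past inputs and measurements. The plant is a single-input single-output linear discrete-time system whose disturbance channel is minimal and has no invariant zero at $z=1$. The disturbance increments and the measurement noise have known bounds, and the criterion is the worst-case ultimate error. First, every estimator is shown to obey an explicit lower bound, formed from the plant delay, the non-minimum phase zeros and a Bode-type integral. Then, for plants with no invariant zeros between the disturbance and the output, an explicit eigenvalue assignment brings GMB-ESO within a factor $5.56$ of this bound, for every plant order $n$, every location of the plant poles and every noise level. On these plants, the worst-case loss of the usual single-bandwidth tuning has exact order $\sqrt{n/\log n}$. Finally, over plants of all orders with at most $m$ invariant zeros, the worst-case loss of the best GMB-ESO is shown to have exact order $\log(m+2)$.

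## I. Introduction

Active disturbance rejection control lumps whatever is unknown about a plant into one signal, the total disturbance, which an extended state observer (ESO) estimates in real time [1]. Much of its appeal lies in the simplicity of this observer. It has one more state than the plant and is usually tuned by a single bandwidth [2]. In practice, measurement noise limits that bandwidth.

Many refinements address the noise, among them cascade observers [3], low-power observers [4] and modified gains [5]. They are normally judged against the conventional observer, which does not reveal how much room for improvement there is. For integrator chains, the problem is one of differentiation. There the errors of high-gain observers have been estimated [6], and the best possible accuracy has been characterized through the Landau–Kolmogorov problem [7].

For a general state space model, Chen, Gao, Hu and Shao [8] introduced GMB-ESO. They proved that, with no invariant zeros between the disturbance and the output, its deadbeat version reproduces the estimate of the delayed unknown input observer (UIO), which they regard as a performance ceiling. A multivariable extension is given in [9]. That ceiling, however, concerns exact measurements. In the noisy simulations of [8], a slower ESO performs far better than UIO.

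With bounded noise, the best estimator solves an $\ell_1$ optimization problem [10], [11]. The solutions of such problems can have arbitrarily high order even for plants of fixed order [12]. Designs of the plant order can be obtained from invariant ellipsoids [13], [14], but they minimize an upper bound that can be very conservative [15]. The general comparison of peak and $H_\infty$ gains loses a factor proportional to the order [16]. None of these results shows how close an ESO comes to the optimum.

Three questions therefore arise: 1) what the ceiling is when the measurements are noisy; 2) whether an observer as simple as GMB-ESO can come near it, and whether one bandwidth is enough; and 3) what invariant zeros cost. They are answered here, up to absolute constants, for single-input single-output (SISO) discrete-time plants with bounded noise and bounded disturbance increments, under Assumption 1 below. The following table lists the largest ratio of the ESO error to the best error of any estimator with the same information.

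| Invariant zeros | Observer eigenvalues | Worst-case ratio |
|---|---|---|
| none | explicit rule | at most $5.56$ (Theorem 2) |
| none | best common value | $\Theta(\sqrt{n/\log n})$ (Theorem 3) |
| at most $m$ | best assignment | $\Theta(\log(m+2))$ (Theorems 4 and 5) |

To our knowledge, no earlier guarantee of this kind for general plants is independent of the plant order.

Section II formulates the problem. The limit for all estimators and its connection to GMB-ESO are established in Section III. Plants with invariant zeros are treated in Section IV, and Section V concludes.

## II. GMB-ESO under Measurement Noise

Consider the SISO system

$$x(k+1)=A_0x(k)+B_0u(k)+E_0f(k),\qquad y(k)=C_0x(k)+v(k),\tag{1}$$

with state $x\in\mathbb R^n$, known input $u$, total disturbance $f$ and noise $v$. With $\Delta f(k)=f(k+1)-f(k)$, the unknown signals satisfy

$$|\Delta f(k)|\le\delta,\qquad |v(k)|\le\varepsilon,\tag{2}$$

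where $\delta,\varepsilon>0$ are given. Invariant zeros always refer to $(A_0,E_0,C_0)$.

**Assumption 1.** $(A_0,E_0,C_0)$ is controllable and observable, and $z=1$ is not an invariant zero.

**Assumption 2.** There are no invariant zeros.

Assumption 1 is in force throughout, while Assumption 2 is used only where stated. The assumptions of [8] imply both, since an uncontrollable mode is an invariant zero.

Let $N=n+1$, $X=[x^T,f]^T$, and

$$A=\begin{bmatrix}A_0&E_0\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}B_0\\0\end{bmatrix},\qquad C=[C_0,\ 0].$$

GMB-ESO is the observer

$$\hat X(k+1)=A\hat X(k)+Bu(k)+L\big(y(k)-C\hat X(k)\big),\tag{3}$$

where $A-LC$ is Schur stable and $\hat f$ is the last entry of $\hat X$.

An *estimator* is any sequence of maps that compute $\hat f(k)$ from $y(j)$ and $u(j)$, $j<k$. This is the information available to (3). Its error is

$$\mathcal E=\sup\ \limsup_{k\to\infty}|f(k)-\hat f(k)|,$$

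where the supremum is over all initial states, all inputs and all signals satisfying (2). We write $\mathcal E(L)$ for the error of (3) and $\mathcal E^*$ for the infimum over all estimators.

Let $\lambda=z^{-1}$. For a series $g=\sum g_j\lambda^j$, possibly two-sided, put $\|g\|=\sum|g_j|$. This norm is submultiplicative and dominates $\|g\|_\infty=\max_{|\lambda|=1}|g|$. The letter $c$ denotes positive absolute constants that may change from line to line. Constants with subscripts are fixed.

Let $G(z)=C_0(zI-A_0)^{-1}E_0$ have the zeros $\zeta_1,\dots,\zeta_m$. Then $\lambda G=b/a$, where

$$a=\det(I-\lambda A_0),\qquad b=\beta\lambda^{N-m}\prod_{i=1}^m(1-\zeta_i\lambda),\qquad\beta\ne0.$$

By Assumption 1, $a$ and $b$ are coprime and $b(1)\neq0$. Call a real polynomial $p$ *admissible* if $\deg p\le N$, $p(1)=b(1)$, and $p$ has no zero in $|\lambda|\le1$. Associate with it

$$Q=\frac bp,\qquad K=\frac ap,\qquad H=\frac{1-Q}{1-\lambda}.\tag{4}$$

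**Lemma 1.** Stabilizing gains $L$ correspond one-to-one to admissible polynomials through $p=\mathrm{const}\cdot\det(I-\lambda(A-LC))$, and

$$\mathcal E(L)=\delta\|H\|+\varepsilon\|K\|.$$

*Proof.* An unobservable eigenvector of $(A,C)$ would give either an unobservable mode of $(A_0,C_0)$ or an invariant zero at $1$. Thus $(A,C)$ is observable, and pole placement gives the correspondence.

The estimation error does not depend on $u$, and the effect of the initial error decays. We may therefore set $u$ and all initial states to zero. The innovation is then

$$y-C\hat X=\frac{(1-\lambda)a}{\det(I-\lambda(A-LC))}\,y.$$

The last row of (3) sums the innovation, so $\hat f$ is a constant multiple of $\lambda Ky=Qf+\lambda Kv$. The constant is one, because the error tends to zero for a step disturbance. Hence

$$f-\hat f=\lambda H\Delta f-\lambda Kv.\tag{5}$$

This gives the upper bound. Equality follows by matching the signs of the impulse responses on longer and longer time intervals. $\square$

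The next lemma reduces arbitrary estimators to linear ones. It is a form of a classical principle of optimal recovery [10].

**Lemma 2.** There are real power series $H_*$ and $K_*$ such that, with $Q_*=1-(1-\lambda)H_*$,

$$aQ_*=bK_*,\qquad \delta\|H_*\|+\varepsilon\|K_*\|\le\mathcal E^*.\tag{6}$$

*Proof.* Set $u=0$. Let $\Omega_t$ be the maximum of $f(t)$ over trajectories with $X(0)=0$, $|\Delta f(j)|\le\delta$ and $|CX(j)|\le\varepsilon$ for $0\le j<t$.

Divide time into blocks of length $t$. In each block, apply the maximizing increments together with the noise $-CX(j)$ of the maximizing trajectory, both multiplied by a common sign. Given the past, the two signs produce the same measurements during the block. The values of $f$ at its end differ by $2\Omega_t$. For any estimator, one sign therefore causes an error of at least $\Omega_t$. Choosing that sign in every block shows that $\Omega_t\le\mathcal E^*$.

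The transfer function from $\Delta f$ to $CX$ is $b/((1-\lambda)a)$. By linear programming duality, $\Omega_t$ is the minimum of $\delta\|H_t\|+\varepsilon\|K_t\|$ over polynomials $K_t$ of degree less than $t$. Here $H_t$ consists of the first $t$ terms of the formal series $(1-K_tb/a)/(1-\lambda)$. Since $\mathcal E^*<\infty$ by Lemma 1, a subsequence of minimizers converges coefficientwise. The limit satisfies (6) by Fatou's lemma. $\square$

Since $a$ and $b$ are coprime, the function

$$V_*=Q_*/b=K_*/a\tag{7}$$

is analytic in the unit disc and continuous on its closure.

## III. The Connection between GMB-ESO and the Best Estimator

This section first introduces a number $\tau$ that is computed from the model. It then shows that $\delta\tau$ limits every estimator and that, under Assumption 2, GMB-ESO nearly reaches the limit.

### A. The Kalman Observer and Its Lag

Let $\rho=2\varepsilon/\delta$. By the Fejér–Riesz theorem, there is a unique admissible $p_0$ with

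$$|p_0|^2=|b|^2+\rho^2|1-\lambda|^2|a|^2\qquad(|\lambda|=1).\tag{8}$$

It corresponds to the steady-state Kalman predictor designed as if $\Delta f$ and $v$ were independent white noises with variances $1$ and $\rho^2$. Denote its eigenvalues by $z_1,\dots,z_N$ and its functions (4) by $Q_0,K_0,H_0$. Note that $|Q_0|\le1$ in the disc. Define the *lag* $\tau=Q_0'(1)$. Then

$$\tau=N-m+\sum_{|\zeta_i|>1}\frac{|\zeta_i|^2-1}{|\zeta_i-1|^2}+\frac1{2\pi}\int_{-\pi}^{\pi}\log\!\left(1+\frac{\rho^2|1-e^{i\theta}|^2}{|G(e^{i\theta})|^2}\right)\frac{d\theta}{|1-e^{i\theta}|^2}.\tag{9}$$

To see this, factor $Q_0$ into a Blaschke product and an outer function, and take logarithmic derivatives at $1$. The Blaschke product gives the terms before the integral. The outer factor gives the integral, because the derivative of its kernel $(e^{i\theta}+\lambda)/(e^{i\theta}-\lambda)$ at $\lambda=1$ is $-2/|1-e^{i\theta}|^2$, and $\log|Q_0|=O(\theta^2)$.

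Identity (9) is a Bode integral of the classical complementary sensitivity type [17]. The point here is its relation to the peak error of arbitrary estimators.

### B. A Limit for All Estimators

**Theorem 1.** Under Assumption 1, $\ \mathcal E^*\ge\delta\tau/2$.

*Proof.* The variable $w=\frac1{1-\lambda}-\frac12$ maps the disc onto the right half-plane. Put

$$J=H_*-\tfrac12,\qquad D=\frac{p_0V_*}{1-\lambda}-w.$$

Then $Q_*/(1-\lambda)=w-J$. Since $b(0)=0$, we have $H_*(0)=1$, and so $0<\|J\|\le\|H_*\|$.

Near $\lambda=1$,

$$w+D=\frac{w-J}{Q_0},\qquad \frac1{Q_0}=1+\frac{\tau}{w}+O(w^{-2}).$$

Thus $D=\tau-J+O(1/w)$, and both $D$ and $w(\tau-D-J)$ are bounded analytic functions in the disc.

On the unit circle, (7) and (8) give $|w+D|^2=|w-J|^2+\rho^2|K_*|^2$. As $w$ is imaginary there, this can be written as

$$2\operatorname{Re}[w(\tau-D-J)]+|D|^2=|J|^2+\rho^2|K_*|^2\le\gamma^2,$$

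where $\gamma=(\|J\|^2+\rho^2\|K_*\|^2)^{1/2}$. The left side is bounded and subharmonic, so it is at most $\gamma^2$ inside the disc as well. At the point where $w=\gamma$, all quantities are real, and

$$2\gamma(\tau-J)\le\gamma^2+2\gamma D-D^2\le2\gamma^2.$$

Therefore $\tau\le\|J\|+\gamma\le2\|H_*\|+\rho\|K_*\|\le2\mathcal E^*/\delta$. $\square$

**Remark 1.** The constant $1/2$ cannot be increased under Assumption 1. Take $G=(z-\zeta)/z^2$ with $\zeta>1$, and $\varepsilon=\delta(\zeta-1)$. The deadbeat observer has $\mathcal E(L)/\delta=4+1/(\zeta-1)$, while $\tau\ge2/(\zeta-1)$. Now let $\zeta\to1$.

### C. Reaching the Limit with GMB-ESO

The Kalman observer may have lightly damped modes, which contribute little to a variance but much to a peak error. We therefore move all its eigenvalues slightly toward the origin. The analysis uses exponential weighting, as in [13], [14].

**Lemma 3.** Let $r>1$, and let $Q$ and $K$ be analytic in $|\lambda|\le r$ with $Q(1)=1$. Suppose that $|Q|^2+\rho^2|1-\lambda|^2|K|^2\le M$ on $|\lambda|=r$. Then $H=(1-Q)/(1-\lambda)$ satisfies

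$$\|H\|^2+\rho^2\|K\|^2\le\frac{M-1}{(r-1/r)^2}.$$

*Proof.* The Poisson kernel of the circle $|\lambda|=r$ at the point $1$ is $(r^2-1)/|1-\lambda|^2$. Integrate

$$|1-Q|^2+\rho^2|1-\lambda|^2|K|^2\le1-2\operatorname{Re}Q+M$$

against it. By Parseval's identity, the coefficients $h_j$ of $H$ and $k_j$ of $K$ satisfy

$$(r^2-1)\sum_j r^{2j}\big(|h_j|^2+\rho^2|k_j|^2\big)\le M-1.$$

Apply the Cauchy–Schwarz inequality with $\sum_{j\ge0} r^{-2j}=r^2/(r^2-1)$. $\square$

**Theorem 2.** Let Assumptions 1 and 2 hold. Define $r>1$ by $r-1/r=0.8/\tau$, and place the eigenvalues of (3) at $z_1/r^2,\dots,z_N/r^2$. Then

$$\tfrac12\,\delta\tau\le\mathcal E^*\le\mathcal E(L)\le2.78\,\delta\tau.$$

In particular, $\mathcal E(L)\le5.56\,\mathcal E^*$.

*Proof.* Divide $a$, $b$ and $p_0$ by $\beta$, so that $b=\lambda^N$. Put $F=\rho(1-\lambda)a$. For the moment let $r>1$ be arbitrary, and set $\mu=r^{-2}$.

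The polynomial $\lambda^Np_0(1/\lambda)$ has degree $N$, and all its zeros lie in the open disc. Hence the vector $(b,F)/(\lambda^Np_0(1/\lambda))$ is analytic in $|\lambda|\ge1$, including infinity. By (8), its Euclidean norm is one on the unit circle. Since $1/\lambda=\overline{\mu\lambda}$ on $|\lambda|=r$, the maximum principle gives

$$|b|^2+|F|^2\le r^{2N}|p_0(\mu\lambda)|^2\qquad(|\lambda|=r).\tag{10}$$

The proposed eigenvalues correspond to $p(\lambda)=p_0(\mu\lambda)/p_0(\mu)$, which has no zero in $|\lambda|\le r^2$. Thus Lemma 3 applies with $M=r^{2N}p_0(\mu)^2$.

On the unit circle, $\log|p_0|^2=\log(1+|F|^2)\ge0$ and $|1-\mu\lambda|^2\ge\mu|1-\lambda|^2$. The Poisson formula for $\log|p_0|^2$ at $\mu$, compared with (9), yields

$$\log M\le2N\log r+(r^2-r^{-2})(\tau-N).\tag{11}$$

Now let $d=r-1/r=0.8/\tau$. We have $2\log r\le d$, $r+1/r\le2+d^2/4$ and $\tau\ge N$. Consequently,

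$$\log M\le2d\tau-Nd+d^3\tau/4\le1.6.$$

Lemmas 1 and 3 and the Cauchy–Schwarz inequality give

$$\mathcal E(L)=\delta\Big(\|H\|+\frac\rho2\|K\|\Big)\le\frac{\sqrt5}{2}\cdot\frac{\sqrt{e^{1.6}-1}}{0.8}\,\delta\tau<2.78\,\delta\tau.$$

The lower bound is Theorem 1. $\square$

**Remark 2.** Under Assumption 2, $\tau$ is the UIO delay $n+1$ of [8] plus the integral in (9), which accounts for the noise. The design needs one spectral factorization, since $\tau=\sum_j1/(1-z_j)$ in this case. For $G=(z-1)^{-n}$ and $\rho\to\infty$, (9) gives $\tau\sim\rho^{1/N}/\sin(\pi/2N)$. This recovers the usual noise exponent of differentiators [7].

**Remark 3.** No condition is placed on $B_0$. In [8, Section IV], any observable plant is rewritten so that its zeros between $u$ and $y$ are built into the model and its total disturbance satisfies Assumption 2. Whenever that total disturbance obeys (2), Theorem 2 applies, whether or not the zero dynamics are stable.

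### D. The Cost of a Single Bandwidth

Let $\mathcal E_{\rm bw}$ be the infimum of $\mathcal E(L)$ over observers whose eigenvalues all equal one number $\omega_o\in[0,1)$.

**Theorem 3.** Under Assumptions 1 and 2, $\mathcal E_{\rm bw}\le c\sqrt{N/\log N}\,\mathcal E^*$. Conversely, for every $n$ there are a plant of order $n$ satisfying both assumptions and bounds $\delta,\varepsilon$ such that $\mathcal E_{\rm bw}\ge c^{-1}\sqrt{N/\log N}\,\mathcal E^*$.

*Proof.* Normalize $b=\lambda^N$. Put $T=1/(1-\omega_o)$ and $\ell=(1-\omega_o)/(1-\omega_o\lambda)$. Then $K=a\ell^N$ and $Q=(\lambda\ell)^N$. The coefficients of $Q$ are nonnegative, so $\|H\|=Q'(1)=NT$. On the unit circle,

$$|\ell|^{-2}=1+T(T-1)|1-\lambda|^2.\tag{12}$$

*Upper bound.* The coefficients of $\ell^j$ form a negative binomial distribution, which is unimodal. Hence $\|(1-\lambda)\ell^j\|$ is twice the largest of them. The largest is $1/T$ for $j=1$, and is at most the mean of $|\ell|^j$ over the circle for $j\ge2$. By (12), $\|(1-\lambda)\ell^j\|\le c/(T\sqrt j)$ whenever $T\ge2$. Since $\|\ell\|=1$,

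$$\|(1-\lambda)^j\ell^N\|\le\|(1-\lambda)\ell^{\lfloor N/j\rfloor}\|^j\le\Big(\frac cT\sqrt{j/N}\Big)^j,\qquad1\le j\le N.\tag{13}$$

Write $F=\rho(1-\lambda)a=\sum_{j=1}^NF_j(1-\lambda)^j$. Let $0<t\le1/2$ and $r=1+2t$. By (10), $\log|F|$ is bounded in $|\lambda|\le r$ by the nonnegative harmonic function $\log(r^N|p_0(\lambda/r^2)|)$. By (11), this function is at most $c\tau t$ at $\lambda=1$. Harnack's inequality gives $|F|\le e^{c\tau t}$ on $|1-\lambda|=t$. Cauchy's estimate with $t=j/(2\tau)$ then gives $|F_j|\le(c\tau/j)^j$.

Combining this with (13), for an absolute $c_1$ and $\kappa=c_1\tau/(T\sqrt N)$ we obtain

$$\rho\|K\|\le c\tau\sum_{j\ge0}\frac{\kappa^j}{\sqrt{j!}}\le c\tau e^{\kappa^2}.$$

Choose $T=\max\{2,\ 2c_1\tau/\sqrt{N\log N}\}$. Then $\rho\|K\|\le c\tau N^{1/4}$ and $NT\le c\tau\sqrt{N/\log N}$. Theorem 1 completes this part.

*Lower bound.* Let $q=\lceil\log N\rceil\le n$. Take $\delta=1$, $\varepsilon=N^{q+1}$ and

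$$G=z^{q-n}(z-1)^{-q},$$

an integrator chain with a transport delay. Here $a=(1-\lambda)^q$. The observer with $p=\ell^{-q}$ and $T=2N$ has $\|H\|\le3qN$ and $\varepsilon\|K\|\le\varepsilon(2/T)^q=N$. Thus $\mathcal E^*\le4qN$.

Now consider a single bandwidth with any $T\ge1$. Evaluating $K$ at a point of the circle where $|1-\lambda|^2=q/(NT^2)$ gives

$$\varepsilon\|K\|\ge N\Big(\frac{qN}{eT^2}\Big)^{q/2}.$$

If $T^2\le qN/e^3$, this is at least $N^2$. Otherwise $\|H\|=NT\ge e^{-3/2}N\sqrt{qN}$. In both cases $\mathcal E(L)/\mathcal E^*\ge\frac14e^{-3/2}\sqrt{N/q}$. $\square$

## IV. GMB-ESO with Invariant Zeros

Invariant zeros between $f$ and $y$ can arise from sampling [9]. They rule out the exact delayed reconstruction of [8], but by Lemma 1 the observer (3) can still be designed. This section determines how much it can lose against the best estimator for the same plant.

Three classical inequalities are used. Write $\operatorname{Var}g$ for the total variation of $g$ on the unit circle.

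- *Hardy's inequality* [18]. If $g$ is analytic in the disc and $C^1$ on its closure, then $\|g\|\le\|g\|_\infty+\frac12\operatorname{Var}g$.
- *Bernstein's inequality for rational functions* [19]. Call $g$ *stable of degree at most $d$* if it is a polynomial of degree at most $d$ divided by $\prod_{j=1}^d(1-\omega_j\lambda)$, with all $|\omega_j|<1$. On the circle, such a function satisfies $|g'|\le\|g\|_\infty\sum_j(1-|\omega_j|^2)/|1-\omega_j\lambda|^2$.
- *Julia's lemma* [20]. An analytic self-map $Q$ of the disc with $Q(1)=1$ and $Q'(1)=\tau$ satisfies $|1-Q|^2/(1-|Q|^2)\le\tau|1-\lambda|^2/(1-|\lambda|^2)$.

For a stable $g$ of degree at most $d$, the first two imply the following bounds (compare [16]):

$$\operatorname{Var}g\le2\pi d\|g\|_\infty,\qquad\|g\|\le(1+\pi d)\|g\|_\infty.\tag{14}$$

### A. A Design with Logarithmic Loss

The Kalman observer will be shown to be good enough at low frequencies. Its high-frequency part is then attenuated by a low-pass filter of logarithmic order. This filter has to be realized by moving eigenvalues, since (3) has no states to spare.

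For $T\ge1$, introduce the variable

$$s=T\frac{1-\lambda}{1+\lambda},\qquad\text{so that}\qquad\frac1{1-\lambda}=\frac{T+s}{2s}.\tag{15}$$

The disc becomes $\operatorname{Re}s>0$, and the circle becomes $s=i\xi$. The norm $\|\cdot\|$ still refers to coefficients in $\lambda$. Fix a smooth even function $\chi(\xi)$ with values in $[0,1]$, equal to one for $|\xi|\le1$ and to zero for $|\xi|\ge2$.

**Lemma 4.** The following hold with constants independent of $T$.

1. If $g(\xi)$ is of class $C^3$ and is supported in $|\xi|\le8$, then $\|g\|\le c\|g\|_{C^3}$.
2. If $g$ is a stable rational function, then $\|(1-\chi)g\|\le c\big(\|g\|_\infty+\int_{|\xi|\ge1}|dg/d\xi|\,d\xi\big)$.

*Proof.* The function $\eta=(1-s)/(1+s)$ is an automorphism of the $\lambda$-disc. By (14) and conjugation, $\|\eta^j\|\le1+\pi|j|$ and $\operatorname{Var}\eta^j\le2\pi|j|$ for every integer $j$.

For 1), expand $g$ in powers of $\eta$. The coefficients are at most $c\|g\|_{C^3}(1+|j|)^{-3}$, and the claim follows by summation.

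For 2), let $g_-$ be the part of $(1-\chi)g$ with negative powers of $\eta$. The function $g$ has no such powers, and its coefficients are bounded by $\|g\|_\infty$. The coefficients of $\chi$ decay faster than any power. Hence the coefficient of $\eta^{-j}$ in $g_-$ is at most $c\|g\|_\infty j^{-3}$, and $\|g_-\|+\operatorname{Var}g_-\le c\|g\|_\infty$. Now apply Hardy's inequality to $(1-\chi)g-g_-$, which extends analytically to the disc. $\square$

Let $s_j=T(1-z_j)/(1+z_j)$. Then $\operatorname{Re}s_j>0$, and the Kalman eigenvalues correspond to the points $-s_j$.

**Lemma 5.** There is an absolute $c_0$ such that, for $T=c_0\mathcal E^*/\delta$,

$$\|g\|_\infty+\|\chi g\|\le cT\qquad\text{for }g=H_0\text{ and }g=\rho K_0,\tag{16}$$

$$\sum_{j=1}^N\frac1{|1+s_j|^2}\le\sum_{j=1}^N\operatorname{Re}\frac1{1+s_j}\le m+2.\tag{17}$$

*Proof.* Let $R=\mathcal E^*/\delta$. Then $1\le\|H_*\|\le R$, $\rho\|K_*\|\le2R$ and $\tau\le2R$. Put $D=\chi(\xi/4)(1-\lambda)$. By (15) and Lemma 4, $\|D\|\le c/T$. Fix $c_0\ge16$ so large that $R\|D\|\le0.1$.

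*Step 1: a factor with controlled norm.* The function $J=\rho K_*/(1-DH_*)$ satisfies $\|J\|\le3R$ and $\|DJ\|\le0.3$. For $|\xi|\le4$ it equals $\rho a/b$. Define

$$U=\log(1+|DJ|^2).$$

The series of the logarithm gives $\|U\|\le0.1$. Each term contains the factor $DJ=(1-\lambda)\chi(\xi/4)J$, so $U=(1-\lambda)W$ with $\|W\|\le cR$.

Let $W_+$ be the part of $W$ with nonnegative powers of $\lambda$, and let $U_+=(1-\lambda)W_+$. The functions $U$ and $U_+$ have the same coefficients of positive index, and those of $U$ are real and symmetric. Thus $2\operatorname{Re}U_+-U$ is constant. It vanishes at $\lambda=1$, so $2\operatorname{Re}U_+=U$ and $\|U_+\|\le0.1$. The analytic function $Q_1=e^{-U_+}$ therefore satisfies

$$\tfrac12\le|Q_1|\le1,\qquad\|Q_1\|\le2,\qquad\Big\|\frac{1-Q_1}{1-\lambda}\Big\|\le cR.$$

*Step 2: the remaining factor.* Let $Q_2=Q_0/Q_1$. Then $|Q_2|\le2$, $Q_2=1$ at $s=0$, and $|Q_2|=1$ for $|\xi|\le4$ by (8).

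In the half-disc $\{|s|\le4,\ \operatorname{Re}s\ge0\}$ we have $|1-Q_*|\le8R/T\le1/2$. By (7), neither $b$ nor $Q_2$ vanishes there. At $s=1$, Julia's lemma gives $(1-Q_0)/(1+Q_0)\le\tau/T\le1/8$. Hence $|Q_2|\ge Q_0\ge1/2$ at that point.

The harmonic function $\log|Q_2|$ is thus at most $\log2$, is zero on the diameter of the half-disc, and is at least $-\log2$ at $s=1$. The Poisson integral at $s=1$ of its absolute value is consequently at most $3\log2$. On the curved boundary $|\sigma|=4$, the Poisson kernel of the half-disc is a constant multiple of

$$\frac{(16-|s|^2)\operatorname{Re}s\operatorname{Re}\sigma}{|\sigma-s|^2\,|\sigma+\bar s|^2}.$$

For $|s|\le3$ this is at most $c$ times its value at $s=1$. Hence $\big|\log|Q_2|\big|\le c$ there. By reflection, $Q_2$ extends analytically to the full disc $|s|<3$ with $|Q_2|\le c$. Cauchy's estimates, (15) and Lemma 4 give

$$\|\chi Q_2\|\le c,\qquad\Big\|\chi\frac{1-Q_2}{1-\lambda}\Big\|\le cT.$$

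The bounds on $\|\chi g\|$ in (16) now follow from

$$\chi H_0=\chi\frac{1-Q_1}{1-\lambda}+Q_1\chi\frac{1-Q_2}{1-\lambda},\qquad\chi\rho K_0=JQ_1\chi Q_2.$$

They also bound $|g|$ for $|\xi|\le1$. For $|\xi|\ge1$, (8) gives $|g|\le2/|1-\lambda|\le2T$.

*Step 3: the eigenvalues.* Write $Q_0=\tilde b(s)/\prod_j(s+s_j)$. The polynomial $\tilde b$ has $N-m$ zeros at $s=T>1$ and at most $m$ others. The latter lie outside the half-disc, hence at distance at least one from $s=1$. Thus $\tilde b'(1)/\tilde b(1)\le m$. Cauchy's estimate gives $|dQ_0/ds|\le1$ at $s=1$, where $Q_0\ge1/2$. Taking the logarithmic derivative of $Q_0$ at this point proves the second inequality of (17). The first holds term by term. $\square$

**Theorem 4.** Under Assumption 1, for every plant with $m$ invariant zeros and all $\delta,\varepsilon>0$, there is a gain $L$ such that

$$\mathcal E(L)\le c\log(m+2)\,\mathcal E^*.$$

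The constant $c$ is absolute.

*Proof.* Take $T$ from Lemma 5. We seek $p=p_0/\Lambda$. Since $p_0$ is a constant multiple of $\prod_j(s+s_j)/(T+s)^N$, this $p$ is admissible provided that $1/\Lambda$ has the following properties:

- it is a real proper rational function of $s$ whose denominator divides $\prod_j(s+s_j)$;
- it equals one at $s=0$;
- it has no zero in $\operatorname{Re}s\ge0$ or at infinity.

In that case $\mathcal E(L)\le\delta\,\mathcal C(\Lambda)$, where

$$\mathcal C(\Lambda)=\Big\|\frac{1-\Lambda}{1-\lambda}+\Lambda H_0\Big\|+\rho\|\Lambda K_0\|.$$

Let $q=\lceil\log_2(m+2)\rceil$. It suffices to achieve $\mathcal C(\Lambda)\le cTq$.

*An estimate for low-pass filters.* Consider

$$\Lambda=\prod_{j=1}^d\frac{1+s/\sigma_j}{1+8s},\qquad\operatorname{Re}\sigma_j>0,\quad|\sigma_j|\ge\tfrac12,\tag{18}$$

where the list of the $\sigma_j$ is closed under conjugation. Since $\sum_j1/\sigma_j$ is real and positive, the arithmetic–geometric mean inequality gives

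$$\prod_j|1+s/\sigma_j|^2\le(1+4|s|^2)^d\qquad(\operatorname{Re}s\le0).$$

In particular, $\|\Lambda\|_\infty\le1$. Let $r^2=1+1/(8dT)$. For $1\le|\lambda|\le r$,

$$0\le-16\operatorname{Re}s=\frac{4(|\lambda|^2-1)|T+s|^2}{T}\le\frac{1+|s|^2}{2d}.$$

In this annulus, therefore, $|1+8s|^2\ge(1-\frac1{2d})(1+4|s|^2)$ and $|\Lambda|^2\le2$. Lemma 3 with $K=0$ gives $\|(1-\Lambda)/(1-\lambda)\|\le9dT$.

For $g=H_0$ or $g=\rho K_0$, Bernstein's inequality reads $|dg/d\xi|\le\|g\|_\infty\varphi$, where

$$\varphi(\xi)=\sum_{j=1}^N\frac{2\operatorname{Re}s_j}{|i\xi+s_j|^2}.$$

Each term of $\varphi$ has integral $2\pi$. Split $\Lambda g=\Lambda\cdot\chi g+(1-\chi)\Lambda g$. By (14), (16) and Lemma 4,

$$\mathcal C(\Lambda)\le cT\Big(1+d+\int_{|\xi|\ge1}|\Lambda|\varphi\,d\xi\Big).\tag{19}$$

This also holds for $d=0$ and $\Lambda=1$.

Call $s_j$ *fast* if $|s_j|\ge1/2$, and *slow* otherwise. Let $\kappa$ be the sum of the real parts of the slow $s_j$. An absolute constant $c_2$ will be fixed in Case 3.

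*Case 1: at least $q+2$ of the $s_j$ are fast.* In (18), use the $d$ values $s_j$ of largest modulus, with $d=q+2$ or $q+3$ chosen to keep conjugate pairs together. This moves the selected $s_j$ to $1/8$, so $p$ is admissible.

Let $S\ge1/2$ be the smallest selected modulus. For $|\xi|\ge1$, each factor of $\Lambda$ has modulus at most $(|\xi|^{-1}+S^{-1})/8<1/2$. Hence

$$|\Lambda|\le2^{-q}(\xi^{-2}+S^{-2}).$$

By (17),

$$\int_{|\xi|\ge1}\frac{\varphi}{\xi^2}\,d\xi\le2\int\frac{\varphi}{1+\xi^2}\,d\xi=4\pi\sum_j\operatorname{Re}\frac1{1+s_j}\le4\pi(m+2).$$

Every unselected $s_j$ satisfies $|1+s_j|\le3S$. Using (17) again,

$$S^{-2}\int\varphi\,d\xi=\frac{2\pi N}{S^2}\le2\pi\big(9(m+2)+4d\big).$$

As $2^q\ge m+2$, the integral in (19) is at most $c$.

*Case 2: fewer than $q+2$ are fast, and $\kappa\le c_2q$.* A slow $s_j$ satisfies $|i\xi+s_j|\ge|\xi|-1/2$. Therefore $\int_{|\xi|\ge1}\varphi\,d\xi\le2\pi(q+2)+8\kappa$, and $\Lambda=1$ suffices.

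*Case 3: fewer than $q+2$ are fast, and $\kappa>c_2q$.* By (17), at most $\frac94(m+2)$ of the $s_j$ are slow, so $N\le c2^q$. The filter

$$\Lambda_1=\Big(\frac{1+s}{1+8s}\Big)^q$$

has modulus at most $2^{-q}$ for $|\xi|\ge1$. Thus (19) gives $\mathcal C(\Lambda_1)\le cTq$. The pole of $1/\Lambda_1$ at $-1$ is not allowed, and we exchange it for slow poles.

Define the all-pass function

$$\Psi=\prod_{s_j\ \rm slow}\frac{\bar s_j-s}{s_j+s}.$$

Let $Z$ be the principal part of $1/(s\Psi\Lambda_1)$ at $s=-1$, and put $V=\Lambda_1\Psi Z$. Then

$$Y=\frac1{\Lambda_1}-s\Psi Z=\frac{1-sV}{\Lambda_1}$$

is real and proper, equals one at $s=0$, and has no pole at $-1$. Its denominator divides that of $\Psi$.

On the circle $|s+1|=1/2$, we have $|s|\ge1/2$ and $|1/\Lambda_1|\le22^q$. For each slow $s_j$,

$$\Big|\frac{s_j+s}{\bar s_j-s}\Big|^2=1+\frac{4\operatorname{Re}s_j\operatorname{Re}s}{|\bar s_j-s|^2}\le1-\frac{\operatorname{Re}s_j}2,$$

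so $|1/\Psi|\le e^{-\kappa/4}$ there. Cauchy's formula for the principal part gives

$$|(1+s)Z|\le2\cdot22^qe^{-\kappa/4}\qquad(\operatorname{Re}s\ge0).$$

Both $V$ and $sV$ are stable of degree at most $N+2q$. By (14),

$$\|V\|+\|sV\|\le c\,44^qe^{-\kappa/4}\le\tfrac12$$

once $c_2$ is fixed large enough. Hence $Y$ has no zero in the closed right half-plane or at infinity, and $p=p_0Y$ is admissible.

Finally, $\Lambda=1/Y=\Xi\Lambda_1$ with $\Xi=(1-sV)^{-1}$. We have $\|\Xi\|\le2$, and $(1-\Xi)/(1-\lambda)=-\Xi(T+s)V/2$ by (15). It follows that $\mathcal C(\Lambda)\le T+2\,\mathcal C(\Lambda_1)\le cTq$. $\square$

### B. The Logarithm Cannot Be Removed

**Theorem 5.** For every $m$ there are a plant satisfying Assumption 1, with at most $m$ invariant zeros, and bounds $\delta,\varepsilon>0$ such that every stabilizing gain satisfies

$$\mathcal E(L)\ge c^{-1}\log(m+2)\,\mathcal E^*.$$

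*Proof.* Since $\mathcal E(L)\ge\mathcal E^*$, we may assume that $M=\lfloor m/2\rfloor$ is large. Put

$$q=\lfloor M^{1/4}\rfloor,\qquad t_0=\lceil e^{\sqrt M}\rceil,\qquad\eta=t_0^{-1/3},\qquad\mathcal I=(\pi/2,\pi).$$

*Step 1: the plant.* We choose $\theta=(\theta_1,\dots,\theta_M)\in\mathcal I^M$ with two properties.

(a) For all integers $0\le t\le t_0$, the average of $\cos t\theta_j$ over $j$ differs from the mean of $\cos t\vartheta$ over $\vartheta\in\mathcal I$ by less than $3M^{-1/4}$.

(b) For every nonzero $\nu\in\{0,\pm1,\pm2\}^M$ with at most $2q$ nonzero entries, the distance from $\nu\cdot\theta$ to $2\pi\mathbb Z$ exceeds $2\eta$.

For independent uniform $\theta_j$, Hoeffding's inequality shows that (a) fails with probability at most $2(t_0+1)e^{-4.5\sqrt M}$. Property (b) fails with probability at most $c\eta(5M)^{2q}$. Both bounds tend to zero, so a suitable $\theta$ exists. Both conditions are open, so we may take all $\theta_j/2\pi$ rational. By (b), the $\theta_j$ are distinct.

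Let $\lambda_j=e^{i\theta_j}$, and take a minimal realization of

$$G(z)=z^{-2M-1}\prod_{j=1}^M(z-\lambda_j)(z-\bar\lambda_j).$$

Then $N=2M+2$, $a=1$ and $b=\lambda^2\prod_j(\lambda-\lambda_j)(\lambda-\bar\lambda_j)$.

*Step 2: a good estimator of high order.* Fix a smooth function $g$ on the circle, with real coefficients and independent of $M$, that equals $1/(1-\lambda)$ on the left half of the circle. Choose a positive integer $P$ with $\lambda_j^P=1$ for all $j$. Reducing the exponents of $g$ modulo $P$ gives a polynomial $g_P$ with $\|g_P\|\le\|g\|$ and $g_P(\lambda_j)=g(\lambda_j)$.

For $H=1+\lambda+\lambda^2g_P$, the polynomial

$$Q=1-(1-\lambda)H=\lambda^2\big(1-(1-\lambda)g_P\big)$$

is divisible by $b$. Let $K=Q/b$, $\delta=1$ and $\varepsilon=1/\|K\|$. Subtract the known response to $u$ from $y$, and use the estimator $\hat f=\lambda Ky$. Since $A_0$ is nilpotent, (5) holds after finitely many steps. Therefore $\mathcal E^*\le3+\|g\|$, which is an absolute constant.

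It remains to show that every observer (3) has $\|H\|>10^{-3}\log M$. From now on, let $H$ belong to such an observer. Put $R=\|H\|\ge1$, and suppose that $R\le10^{-3}\log M$. Split $H=\sum h_t\lambda^t$ into its Fejér mean and a remainder:

$$H_1=\sum_{t<t_0}(1-t/t_0)h_t\lambda^t,\qquad H_2=H-H_1.$$

Both have norm at most $R$.

*Step 3: $H_2$ is large at the zeros on average.* Let $Q_1=1-(1-\lambda)H_1$. The function $Q_1/(1+R(1-\lambda))$ is bounded by $\sqrt2$ in the disc. Its modulus at $\lambda=1-1/(2R)$ is at least $1/3$. By subharmonicity, the Poisson integral at that point of the nonnegative function

$$\log\frac{\sqrt2\,|1+R(1-\lambda)|}{|Q_1|}$$

is at most $\log(3\sqrt2)$. This function dominates $\log(1/|Q_1|)$, and the Poisson kernel is at least $1/(4R)$. Hence the mean of $\log(1/|Q_1|)$ over $\mathcal I$ is at most $16R\log(3\sqrt2)<25R$. By Jensen's inequality, the mean of $|Q_1|^2$ over $\mathcal I$ is at least $e^{-50R}\ge M^{-1/20}$.

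Now $|Q_1|^2$ is a cosine polynomial of degree at most $t_0$ and norm at most $9R^2$. By (a), its average over the $\lambda_j$ is at least $\frac12M^{-1/20}$. Since $Q=b/p$ vanishes at $\lambda_j$, we have $Q_1(\lambda_j)=(1-\lambda_j)H_2(\lambda_j)$. Thus $|Q_1(\lambda_j)|^2\le4R|H_2(\lambda_j)|$, and for large $M$,

$$\frac1M\sum_{j=1}^M|H_2(\lambda_j)|\ge M^{-1/16}.\tag{20}$$

*Step 4: $H_2$ is small away from the observer poles.* Let $\omega_1,\dots,\omega_N$ be the observer eigenvalues. Call an angle *exceptional* if it lies within $\eta$ of some $-\arg\omega_j$ modulo $2\pi$, with $\arg0=0$.

Let $\vartheta$ be nonexceptional. Bernstein's inequality gives $|H'|\le cRN/\eta$ at all angles within $\eta/2$ of $\vartheta$. Together with $|H|\le R$, this implies

$$|H(e^{i\vartheta})-H(e^{i(\vartheta-\phi)})|\le cRN|\phi|/\eta\qquad(|\phi|\le\pi).$$

The first absolute moment of the Fejér kernel is at most $c(\log t_0)/t_0$. Hence, for large $M$,

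$$|H_2(e^{i\vartheta})|\le t_0^{-1/2}\qquad\text{for nonexceptional }\vartheta.\tag{21}$$

*Step 5: a contradiction.* We test $H_2$ against a complex Riesz product, a classical device from the theory of lacunary series [21]. Let $\alpha_j=\arg H_2(\lambda_j)$, and let $\mathcal S$ be a uniformly random $q$-element subset of $\{1,\dots,M\}$. Define

$$\psi(t)=\prod_{j\in\mathcal S}\Big(1+\frac{i}{\sqrt q}\cos(t\theta_j-\alpha_j)\Big).$$

Since $|\psi|\le(1+1/q)^{q/2}<2$, the pairing of $\psi$ with the coefficient sequence of $H_2$ has modulus at most $2R$.

Expanding the product expresses this pairing as a combination of the values $H_2(e^{i\nu\cdot\theta})$, where $\nu\in\{0,\pm1\}^M$ is supported in $\mathcal S$. All weights have modulus at most one. The terms fall into four groups.

- The term $\nu=0$ has modulus at most $R$.
- The terms with one nonzero entry sum to $iq^{-1/2}\sum_{j\in\mathcal S}|H_2(\lambda_j)|$, because $H_2$ has real coefficients.
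- The remaining terms with a nonexceptional angle contribute at most $3^qt_0^{-1/2}\le1$, by (21).
- The remaining terms with an exceptional angle contribute at most $RN(q/M)^2\le1$ in expectation. Indeed, by (b), at most $N$ vectors in $\{0,\pm1\}^M$ with at most $q$ nonzero entries have an exceptional angle. Each one with two or more nonzero entries is supported in $\mathcal S$ with probability at most $(q/M)^2$.

Taking expectations and using (20), we obtain

$$\sqrt q\,M^{-1/16}\le3R+2.$$

The left side grows like $M^{1/16}$, whereas the right side is $O(\log M)$. This is a contradiction for large $M$. $\square$

**Remark 4.** Theorems 2, 4 and 5 give a quantitative meaning to the condition of no invariant zeros in [8]. The plant order and the plant poles alone cannot cause an unbounded loss. The number of invariant zeros can, but only logarithmically. The example in Theorem 5 is asymptotic in $m$ and has its zeros on the unit circle. The estimator that outperforms GMB-ESO on it has a very long memory.

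## V. Concluding Remarks

This paper has compared GMB-ESO with every estimator that uses the same information, for SISO discrete-time plants with bounded noise and bounded disturbance increments.

First, Theorem 1 gives a limit on the accuracy that can be read from the plant model. Secondly, Theorem 2 shows that, without invariant zeros, this limit is correct up to an absolute constant and is approached by a slightly contracted Kalman design. In that setting, no cascade, nonlinear or adaptive scheme can reduce the worst-case ultimate error of this design by more than a factor $5.56$. Theorem 3 shows that a single bandwidth cannot give such a guarantee uniformly in the plant order. Finally, Theorems 4 and 5 show that the worst-case cost of $m$ invariant zeros has exact order $\log(m+2)$.

The factor $5.56$ is not claimed to be sharp, and the constants in Theorems 3–5 have not been optimized. The results treat the total disturbance as a signal obeying (2). When it depends on the state, that bound and closed-loop stability must be established separately. The corresponding questions for multivariable plants are left open.
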